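# A Short Proof of Principal Component Extraction by Contrastive Divergence Learning in Gaussian RBMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contrastive divergence (CD) learning is the usual substitute for maximum likelihood (ML) learning in restricted Boltzmann machines (RBMs). Karakida, Okada and Amari found that, in the Gaussian-Gaussian RBM, ML and CD$_n$ learning have the same equilibrium points, and that the stable ones extract the leading principal components. We give a short proof of this theorem that treats all the learning rules at once. An exact identity between the CD$_n$ and ML updates shows that CD$_n$ learning increases the likelihood. After a rotation of the hidden units, the likelihood is a sum over the rows of the weight matrix, and the equilibrium points can be read off. Changing one row improves every equilibrium except the principal ones, which must therefore be the maximizers and hence stable. The argument needs no linearization of the learning rules and holds for any number of hidden units.

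## 1 Introduction

A restricted Boltzmann machine (RBM) couples a visible layer to a hidden layer, with no connections inside either layer. Its likelihood gradient contains an expectation under the model, which is expensive to sample. CD$_n$ learning replaces this expectation by the result of $n$ Gibbs steps started from the data [2].

The replacement can change the dynamics. The CD update is biased even in Gaussian models [3], and for binary RBMs the CD$_1$ update is not the gradient of any function [4]. Convergence to the ML solution is known under additional conditions [5]. For the Gaussian-Gaussian RBM, Karakida, Okada and Amari [1] obtained a complete picture: the equilibrium points and their stability do not depend on $n$, and they agree with those of ML learning.

Their argument treats the two rules separately. For each rule, it solves the equilibrium equation through a singular value decomposition and a block diagonalization. It then differentiates the rule and inspects the signs of the resulting coefficients. For CD$_n$, this means differentiating a matrix polynomial of degree $4n+1$. The agreement between the rules appears only at the end. Can it be seen from the start?

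In this paper, we show that it can. First, we observe that the CD$_n$ update is the ML update minus a strict contraction of the ML update, so the likelihood increases under both. Next, we find the equilibrium points one row at a time. Finally, we identify the stable ones by elimination. This proves the main result of [1], namely its Theorems 1.1, 1.2, 2.1 and 2.2, together with the case of few hidden units, which is stated there without proof. The separate sufficient condition given in [1] for the Gaussian-Bernoulli RBM is not considered here.

## 2 Model

### 2.1 Gaussian-Gaussian RBM

As in the theorems of [1], we take zero biases and homogeneous variances:

$$q(\mathbf h,\mathbf v)\propto\exp\left(-\frac{|\mathbf h|^2}{2s^2}-\frac{|\mathbf v|^2}{2\sigma^2}+\frac{\mathbf h^TW\mathbf v}{s\sigma}\right).$$

Here $W$ is an $M\times N$ matrix. Let $C$ be the average of $\mathbf v\mathbf v^T$ over the data. Measuring $\mathbf h$ and $\mathbf v$ in units of $s$ and $\sigma$ replaces $C$ by $C/\sigma^2$ and rescales the learning time. We therefore set $s=\sigma=1$ in all calculations, and restore $\sigma$ when stating results.

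Write $G=W^TW$ and $H=WW^T$. We use the inner product $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$, its norm $|X|$, and the operator norm $\|X\|$. The model is normalizable on $\mathcal D=\{W:\|W\|<1\}$, where its visible covariance is $(I-G)^{-1}$.

**ML learning rule.** Up to a constant, the average log-likelihood is

$$L(W)=\tfrac12\mathrm{Tr}(WCW^T)+\tfrac12\log\det(I-H). \tag{1}$$

ML learning is the gradient flow $dW/dt=F(W)$, where

$$F(W)=\nabla L(W)=W\left\{C-(I-G)^{-1}\right\}. \tag{2}$$

The set $\mathcal D$ is bounded and $L\to-\infty$ at its boundary. Hence every set $\{L\ge a\}$ is a compact subset of $\mathcal D$.

**CD$_n$ learning rule.** One Gibbs step sends a visible second moment $K$ to $GKG+G+I$. Thus CD$_n$ learning, for $n\geq1$, is the flow $dW/dt=F_n(W)$, where [1, 3]

$$F_n(W)=W\Big\{C-G^nCG^n-\sum_{l=0}^{2n-1}G^l\Big\}. \tag{3}$$

### 2.2 Relation between the learning rules

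The following identity is the reason that the two rules agree.

**Lemma.** *On $\mathcal D$,*

$$F_n=F-H^nFG^n. \tag{4}$$

*Consequently, $F_n$ and $F$ have the same zeros in $\mathcal D$, and under either learning rule*

$$\frac{dL}{dt}\ge\left(1-\|W\|^4\right)|F|^2. \tag{5}$$

*Proof.* Put $Q=(I-G)^{-1}$. The geometric sum in (3) equals $Q-G^nQG^n$. Since $WG^n=H^nW$,

$$F_n=W(C-Q)-WG^n(C-Q)G^n=F-H^nFG^n.$$

Now $|H^nFG^n|\le\|W\|^{4n}|F|$, so $\langle F,F_n\rangle\ge(1-\|W\|^4)|F|^2$. This inequality and (4) show that the zeros coincide. Finally, $dL/dt$ equals $\langle F,F_n\rangle$ for CD$_n$ learning and $|F|^2$ for ML learning. □

## 3 Principal Component Extraction

As in [1], assume that $C$ has distinct eigenvalues $\lambda_1>\dots>\lambda_N\ge0$, of which exactly $k$ exceed $\sigma^2$. Let $\mathbf e_1,\dots,\mathbf e_N$ be corresponding unit eigenvectors, written as rows. For a set $J\subseteq\{1,\dots,k\}$ with $|J|\le M$, let $W_J$ be the $M\times N$ matrix whose rows are

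$$\sqrt{1-\sigma^2/\lambda_j}\;\mathbf e_j\qquad(j\in J)$$

in increasing order of $j$, followed by zero rows. Its *orbit* is

$$\mathcal O_J=\{UW_J: U\text{ is an }M\times M\text{ orthogonal matrix}\}.$$

These are the matrices written $UAV$ in [1], of rank $m=|J|$.

### 3.1 ML and CD$_n$ solutions

For orthogonal $U$, we have $L(UW)=L(W)$, $F(UW)=UF(W)$ and $F_n(UW)=UF_n(W)$. By diagonalizing $H$, we may therefore rotate any $W$ so that its rows $\mathbf w_i$ are mutually orthogonal. Then $\mathbf w_iG=|\mathbf w_i|^2\mathbf w_i$, and (1) and (2) split over the rows:

$$L(W)=\sum_i\ell(\mathbf w_i),\qquad 2\ell(\mathbf w)=\mathbf wC\mathbf w^T+\log(1-|\mathbf w|^2), \tag{6}$$

$$\text{row } i\text{ of }F(W)=\mathbf w_iC-\mu_i\mathbf w_i,\qquad \mu_i=\frac1{1-|\mathbf w_i|^2}. \tag{7}$$

**Theorem 1.** *For ML learning and for every CD$_n$ learning rule, the set of equilibrium points is the union of the orbits $\mathcal O_J$. This remains true if (2) and (3) are considered outside $\mathcal D$, wherever their right-hand sides are defined.*

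*Proof.* Take $W$ with orthogonal rows. Suppose that a row $\mathbf w$ has $g=|\mathbf w|^2\ge1$. Its inner products with the corresponding rows of $F_n$ and $F$ are, respectively,

$$(1-g^{2n})\,\mathbf wC\mathbf w^T-\sum_{l=1}^{2n}g^l<0,\qquad \mathbf wC\mathbf w^T+\frac g{g-1}>0,$$

where $g=1$ is excluded for $F$. Thus all equilibrium points lie in $\mathcal D$, and by the Lemma it suffices to solve $F=0$ there.

By (7), $F=0$ says that each nonzero row $\mathbf w_i$ is an eigenvector of $C$ with eigenvalue $\mu_i>1$. Equivalently, $\mathbf w_i=\pm\sqrt{1-1/\lambda_j}\,\mathbf e_j$ for some $j\le k$. Orthogonal rows use different indices $j$, and their signs and order can be absorbed into $U$. □

### 3.2 Stability of the solutions

Rotating the hidden units takes an equilibrium to another one, so this motion is neutral, as noted in [1]. We call an equilibrium *stable* if its orbit is asymptotically stable. That is, for each neighborhood of the orbit, all solutions starting close enough to the orbit stay in that neighborhood and converge to the orbit. We call it *unstable* if solutions starting arbitrarily close to it leave a fixed neighborhood of its orbit.

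**Theorem 2.** *Let $r=\min(k,M)$ and $J_*=\{1,\dots,r\}$. For ML learning and for every CD$_n$ learning rule, the points of $\mathcal O_{J_*}$ are stable and all other equilibrium points are unstable. The stable points are exactly the global maximizers of the likelihood.*

Thus, when $k\le M$, stability is equivalent to $m=k$. When $M<k$, it is equivalent to extracting the $M$ largest principal components.

*Proof.* We first find the maximizers. Let $J\ne J_*$. Since $|J|\le r$, some $j\le r$ is missing from $J$. The last row of $W_J$ has $\mu_M<\lambda_j$. Indeed, either this row is zero and $\mu_M=1$, or $|J|=M=r$ and $\mu_M=\lambda_{\max J}$ with $\max J>r$.

Add $\varepsilon\mathbf e_j$ to this row. Because $\mathbf e_j$ is orthogonal to every row of $W_J$, the rows remain orthogonal. By (6), $2L$ changes by

$$\lambda_j\varepsilon^2+\log(1-\mu_M\varepsilon^2)=(\lambda_j-\mu_M)\varepsilon^2+O(\varepsilon^4), \tag{8}$$

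which is positive for small $\varepsilon\neq0$. So no point of $\mathcal O_J$ is a local maximizer. By compactness, however, $L$ attains its maximum $L_*$, and it does so at a zero of $F$. By Theorem 1, the set of maximizers must be the one remaining orbit, $\mathcal O_{J_*}$.

Now consider any solution starting in $\mathcal D$. By (5), it stays in the compact set $\{L\ge L(W(0))\}$, on which $1-\|W\|^4$ has a positive lower bound. Hence it exists for all $t\geq 0$, and $\int_0^\infty|F|^2dt<\infty$. It therefore accumulates at a zero of $F$. It follows that $L(W(t))$ increases to one of the finitely many critical values $L(W_J)$.

The compact sets $\{L\ge L_*-\delta\}$ are forward-invariant neighborhoods of $\mathcal O_{J_*}$, and they shrink to it as $\delta\downarrow0$. For small $\delta$, the only critical value in $[L_*-\delta,L_*]$ is $L_*$. Every solution in such a set then has $L\to L_*$ and converges to $\mathcal O_{J_*}$. This proves stability.

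For $J\ne J_*$, (8) gives initial points with $L>L(W_J)$ arbitrarily close to any point of $\mathcal O_J$. Along their solutions, $L$ tends to at least the next larger critical value $L'$. All these solutions leave the fixed neighborhood $\{L<(L(W_J)+L')/2\}$ of $\mathcal O_J$. This proves instability. □

### 3.3 Other criteria for stability

The proof of the main result is complete. For comparison, we check that two other readings of "stable" select the same equilibrium points.

**The perturbation test of [1].** Let $X$ have $\mathbf e_j$ as its $i$-th row and zeros elsewhere. The test examines the sign of $\phi^{(ij)}=\langle X,DF[X]\rangle$ at $W_J$, or of $\phi_n^{(ij)}=\langle X,DF_n[X]\rangle$ for CD$_n$. Here $D$ denotes the derivative. We have $HX=aX$ and $XG=bX$ for some $a,b\in[0,1)$. Differentiating (4) at a zero of $F$ therefore gives

$$\phi_n^{(ij)}=\left(1-(ab)^n\right)\phi^{(ij)}. \tag{9}$$

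So the signs are the same for all the rules, and (9) replaces the long expression in [1, eq. (15)].

For $J\ne J_*$, (8) exhibits a positive coefficient. For $J=J_*$, put $\mu_i=\lambda_i$ for $i\le r$ and $\mu_i=1$ for $i>r$. With $R=(I-H)^{-1}=\mathrm{diag}(\mu_1,\dots,\mu_M)$, we have $DF[X]=XC-RX-R(XW^T+WX^T)RW$. Hence

$$\phi^{(ij)}=\begin{cases}-(1+\delta_{ij})\,\lambda_j(\mu_i-1),& j\le r,\\ \lambda_j-\mu_i,& j>r.\end{cases}$$

This is negative except in two cases, where it vanishes. The first is $j\le r<i$, which is a rotation. The second is $i>r$ with $\lambda_j=\sigma^2$. In that borderline case the test is inconclusive, but Theorem 2 still applies.

**Stability of individual points.** Solutions also cannot drift along $\mathcal O_{J_*}$: each of its points is Lyapunov stable, and each nearby solution converges to a single point. We use Łojasiewicz's length argument (see [6]), for which (6) supplies the required inequality directly.

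The critical points of $\ell$ are $\mathbf 0$ and $\pm\sqrt{1-1/\lambda_j}\,\mathbf e_j$ for $j\le k$. Near each such point $\mathbf z$, we claim that

$$\ell(\mathbf w)-\ell(\mathbf z)=O\left(|\nabla\ell(\mathbf w)|^{4/3}\right). \tag{10}$$

For $\mathbf z\ne\mathbf 0$, the Hessian $C-\lambda_jI-2\lambda_j^2\mathbf z^T\mathbf z$ is invertible, so the left side is even $O(|\nabla\ell|^2)$. Near $\mathbf z=\mathbf 0$, every eigenvalue of $C$ is at distance at least $\mu-1\ge|\mathbf w|^2$ from $\mu=(1-|\mathbf w|^2)^{-1}$. Thus $|\nabla\ell|=|\mathbf w(C-\mu I)|\ge|\mathbf w|^3$, and (10) follows from $2\ell=\langle\mathbf w,\nabla\ell\rangle+O(|\mathbf w|^4)$.

Let $W$ be sufficiently close to $\mathcal O_{J_*}$, and rotate it to have orthogonal rows. Each $\nabla\ell(\mathbf w_i)$ is small, so $\mathbf w_i$ is close to a critical point $\mathbf z_i$. The sum $\sum_i\ell(\mathbf z_i)$ is close to $L_*$ and has finitely many possible values, so it equals $L_*$. Summing (10) gives $(L_*-L)^{3/4}=O(|F|)$. By (5) and $|F_n|\le2|F|$, there is a constant $c>0$ such that nonconstant solutions near the orbit satisfy

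$$-\frac d{dt}(L_*-L)^{1/4}\ge c\left|\frac{dW}{dt}\right|.$$

Their total length is at most $c^{-1}(L_*-L(W(0)))^{1/4}$. This is finite and tends to zero as $W(0)$ approaches the orbit, which proves both assertions.

### 3.4 Related work

The classification in Theorems 1 and 2 is due to Karakida, Okada and Amari [1], and their analysis was developed further in [7, 8]. Our detailed comparisons refer to [1]. The mean CD update (3) goes back to Williams and Agakov [3]. It is observed in [1] that the sum in (3) is a truncated Neumann series, so that $F_n\to F$ as $n\to\infty$. Our Lemma starts from that observation and keeps the exact remainder. We are not aware of an earlier use of this remainder to show that CD$_n$ learning increases the likelihood.

The other ingredients are familiar. Decelle and Furtlehner [9] review ML learning in this model in the singular basis of $W$, where the model distribution factorizes, and they quote the CD result without reproving it. Perturbing an equilibrium toward an unused eigenvector is the standard way to expose a saddle in linear networks [10] and probabilistic PCA [11], and it is also used in [1]. The passage from a monotone function to stability is the classical method of Lyapunov and LaSalle [12].

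## 4 Conclusion and Future Work

In the Gaussian-Gaussian RBM, the error of the CD$_n$ update is strictly smaller than the ML update whenever the latter is nonzero. The likelihood is therefore a Lyapunov function for every $n$. This reduces principal component extraction by all the rules to an eigenvector equation for each row and a perturbation of a single row.

The Lemma relies on Gibbs sampling acting affinely on second moments. It would be useful to know in which parameter regions a similar relative error bound holds for RBMs with binary units, since the likelihood would increase under CD learning in any such region.
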